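\documentclass[letterpaper,10pt,journal,onecolumn]{IEEEtran}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amsthm,amssymb}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\DeclareMathOperator{\re}{Re}
\DeclareMathOperator{\im}{Im}
\newcommand{\lb}{\overline{\lambda}}
\newcommand{\pb}{\overline{p}}
\newcommand{\A}{\mathbb{A}}
\newcommand{\T}{\mathbb{T}}
\newcommand{\I}{\mathbb{I}}
\newcommand{\V}{\mathbb{V}}
\newcommand{\F}{\mathbb{F}}
\newcommand{\D}{\mathbb{D}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Sop}{\mathbb{S}}

\begin{document}

\title{Convex Backstepping PDE Design: Polynomial Degree of Optimal Order
for Volterra Operators and a Sharp Margin for Fredholm Operators}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Boundary feedback laws with polynomial gains are studied. For the
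reaction-diffusion equation on the unit interval with Dirichlet actuation and
an arbitrary real, bounded, measurable reactivity $\lambda(x)$, the
Backstepping design is reduced to a finite second-order cone problem involving
neither the direct nor the inverse Kernel. This problem is proved to return a
gain with any prescribed $\mathcal{L}^2$ decay rate $\alpha\geq0$ once the
degree exceeds $C(1+\sqrt{\alpha+\|\lambda\|_\infty})$, where $C$ is an
absolute constant. The order is optimal: for each such $\lambda$, the best rate
attainable with gains of degree $d$ is of order $d^2$ as $d\to\infty$. In
contrast, tests on the maximum of the Kernel residuals, with a target of
constant damping $\alpha$, need a degree exponential in $\sqrt{\alpha}$ already
for $\lambda(x)=|x-1/2|$. For a first-order hyperbolic equation with non-strict
feedback structure, the residual margin $1/e$ of Ascencio, Astolfi and Parisini
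is replaced by the optimal operator-norm margin $\pi/2$, and an approximate
inverse transformation suffices to verify it.
\end{abstract}

\section{INTRODUCTION}

Backstepping stabilizes a Partial Differential Equation (PDE) from the boundary
by mapping it, through an integral transformation, onto a stable target system
\cite{KS,SK}. The transformation is of Volterra type for strict-feedback plants
and of Fredholm type when the dynamics couple the whole spatial domain
\cite{BK,CHO}. Its Kernel is seldom available in closed form, so that the
implemented gain is an approximation. Two questions arise: (i) which error can
be tolerated, and (ii) how many parameters are needed to achieve it.

Ascencio, Astolfi and Parisini \cite{AAP} (see also \cite{AAP2}) address the
first question for polynomial Kernels. They minimize the residuals of the
Kernel-PDE by Sum-of-Squares programming, and prove $\mathcal{L}^2$ stability
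when these residuals lie below a margin: in the maximum norm for a parabolic
plant \cite[Prop.~1]{AAP}, and in the mean square for a hyperbolic one
\cite[Prop.~5]{AAP}. Both margins depend on the exact inverse transformation.
No degree is given at which they are met.

Other schemes likewise seek an approximation close to the exact Kernel or gain.
They include power series \cite{VCQK}, late lumping \cite{AMD,RW} and neural
operators \cite{KBS,VK,BKS}. The closest to the present work is that of Vazquez
and Krstic \cite{VK}, who approximate only the gain. For a Lipschitz reactivity
and a target with damping $c$, their Theorem~6 asks for a uniform gain error
smaller than $e^{-2c}$. The cost of such accuracy depends on the smoothness of
the plant; see \cite{KT} for direct and inverse approximation results for these
Kernels. The semidefinite Lyapunov synthesis of \cite{GP} avoids the
Kernel-PDE, and the effect of the degree is examined there numerically.
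Quantitative estimates for large decay rates are known for exact Backstepping
\cite{CN} and for feedback laws built from eigenfunctions \cite{X,XXZ}. None of
these works determines the polynomial degree that a given decay rate requires.

This article determines that degree, up to absolute constants, for the
parabolic plant of \cite{AAP} with any real $\lambda\in\mathcal{L}^\infty(0,1)$.
The residuals need not be small. It is enough to control a family of scalar
averages of them, and this can be done at a degree that does not depend on the
smoothness of $\lambda$. The results are as follows.
\begin{enumerate}
\item[(i)] A second-order cone problem with $d+1$ unknowns and $O(d^2)$
constraints computes a gain of degree at most $d$ and certifies its decay rate.
It attains the rate $\alpha\geq0$ whenever
$d\geq C(1+\sqrt{\alpha+\|\lambda\|_\infty})$ (Theorem~\ref{th:main}).
\item[(ii)] No gain of degree $d$, however designed, has a rate above
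$C(d^2+1+\|\lambda\|_\infty)$ (Theorem~\ref{th:lower}). The order in (i) is
therefore optimal (Corollary~\ref{cor:law}).
\item[(iii)] For $\lambda(x)=|x-1/2|$ and a large constant damping $c$, the
margin of \cite{AAP} cannot be met below the degree $e^{\sqrt c/5}$
(Proposition~\ref{pr:kink}). By (i), degree $O(\sqrt c)$ gives the rate of that
target.
\item[(iv)] For the hyperbolic plant of \cite{AAP}, the margin $1/e$ becomes
$\pi/2$, which is optimal in the operator norm, and the exact inverse
transformation is no longer needed (Theorem~\ref{th:fred}).
\end{enumerate}

Several ingredients are classical. Comparing the characteristic function with a
fixed stable one, in order to obtain a convex condition, is the central
polynomial idea of \cite{HSK}. The degree bounds use P\'olya's factorization
and generalized Rolle theorem \cite{Po}, Chebyshev systems \cite{KaSt}, and
fast decreasing polynomials in the spirit of \cite{IT}. Item (iv) is a stability
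radius argument in the sense of \cite{PT}. The main new steps are
Lemmas~\ref{le:orth} and~\ref{le:mom}, both derived from the Jensen-type
inequality of Lemma~\ref{le:zeros}.

Section~\ref{sec:pre} collects notation and auxiliary results.
Section~\ref{sec:vol} treats the parabolic problem and Section~\ref{sec:fred}
the hyperbolic one. Section~\ref{sec:ex} compares the conditions on examples,
and Section~\ref{sec:con} discusses the limitations.

\section{Preliminaries}
\label{sec:pre}

\subsection{Notation}
Let $\Omega=[0,1]$, $\Omega_L=\{0\leq y\leq x\leq1\}$ and
$\Omega_U=\{0\leq x\leq y\leq1\}$. The symbol $\|\cdot\|$ is the norm of
$\mathcal{L}^2(\Omega)$ or the induced operator norm, and
$\langle f,g\rangle=\int_0^1fg$, without conjugation. Sobolev spaces are written
$\mathcal{H}^j$. The space of real univariate polynomials of degree at most $d$
is $\R_d$, and $\R_d^0=\{k\in\R_d:k(0)=0\}$. The identity is $\I$, and
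\[
\V_P[u](x)=\int_0^xP(x,y)u(y)dy,\qquad
\F_{P,Q}[u](x)=\V_P[u](x)+\int_x^1Q(x,y)u(y)dy .
\]
The letters $C,C_0,C_1$ denote absolute constants not smaller than one; $C$ may
change from line to line. For a real $\lambda\in\mathcal{L}^\infty(\Omega)$, let
\[
\lb=\operatorname{ess\,sup}\lambda,\qquad q=\lb-\lambda\geq0,\qquad
\kappa=\|q\|_\infty^{1/2},
\]
and let $\varphi(\cdot,s)$, which is entire in $s\in\mathbb{C}$, solve
\begin{equation}
\label{eq:phi}
\varphi''+\lambda\varphi=s\varphi,\qquad \varphi(0)=0,\quad\varphi'(0)=1 .
\end{equation}

\subsection{Volterra Operators and Residual Functions}
Fix $c\in\R$ and put $p=\lambda+c$. For $N\in\mathcal{C}^2(\Omega_L)$ with
$N(x,0)=0$, the residual functions of \cite{AAP} are
\begin{equation}
\label{eq:res}
\delta_1(x)=p(x)+2\frac{d}{dx}N(x,x),\qquad
\delta_2(x,y)=N_{xx}-N_{yy}-p(y)N .
\end{equation}
Their supremum norms are written $\overline{\delta_1}$ and
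$\overline{\delta_2}$. If $u\in\mathcal{H}^2$ and $u(0)=0$, two integrations by
parts give
\begin{equation}
\label{eq:inter}
(\I-\V_N)[u''+pu]-\big((\I-\V_N)[u]\big)''=\delta_1u+\V_{\delta_2}[u].
\end{equation}
In the variables $\xi=x+y$, $\eta=x-y$, the function $H(\xi,\eta)=-N(x,y)$
satisfies $4H_{\xi\eta}=pH-\delta_2$. Integrating as in \cite{SK} yields
$H=H_0+\mathbb{J}H$, where
\begin{equation}
\label{eq:gour}
\begin{split}
H_0(\xi,\eta)&=\frac14\int_\eta^\xi\Big[(p-\delta_1)\big(\tfrac\tau2\big)
-\int_0^\eta\delta_2\big(\tfrac{\tau+\sigma}2,\tfrac{\tau-\sigma}2\big)d\sigma\Big]d\tau,\\
\mathbb{J}H(\xi,\eta)&=\frac14\int_\eta^\xi\!\int_0^\eta
p\big(\tfrac{\tau-\sigma}2\big)H(\tau,\sigma)\,d\sigma d\tau .
\end{split}
\end{equation}
When $p$ equals a constant $\pb\geq0$, induction on the powers of $\mathbb{J}$
shows that
\begin{equation}
\label{eq:bes}
\sum_{n\geq0}\mathbb{J}^n[\xi-\eta]=(\xi-\eta)B\big(\sqrt{\pb\xi\eta}\big),\qquad
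B(r)=\sum_{n\geq0}\frac{(r/2)^{2n}}{n!(n+1)!}
=\frac2\pi\int_{-1}^1e^{rt}\sqrt{1-t^2}\,dt .
\end{equation}
For $r\geq0$ one has $B(r)\leq e^r$ and $|B'(r)|\leq B(r)$. Moreover
$r^{-1}\log B(r)\to1$ as $r\to\infty$. The next lemma is the standard
Backstepping construction, in the form needed below.

\begin{lemma}
\label{le:ker}
Let $|p|\leq\pb$. There are $K,L\in\mathcal{C}(\Omega_L)$, both bounded in
modulus by $\frac12\pb\,y\exp\sqrt{\pb(x^2-y^2)}$, such that $\T=\I-\V_K$ has
inverse $\I+\V_L$ and
\begin{equation}
\label{eq:trans}
\T[\varphi(\cdot,z^2-c)](x)=\frac{\sinh(zx)}z,\qquad z\in\mathbb{C}.
\end{equation}
In particular $\|\T^{\pm1}\|\leq e^{2\sqrt{\pb}}$.
\end{lemma}

\begin{proof}
For smooth $p$, let $K$ be the solution of $\delta_1=\delta_2=0$, that is,
$-K=\sum_n\mathbb{J}^nH_0$. The inverse Kernel is given by the same series with
$p(\frac{\tau-\sigma}2)$ replaced by $-p(\frac{\tau+\sigma}2)$ in $\mathbb{J}$
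\cite{KS,SK}. Since $|H_0|\leq\pb(\xi-\eta)/4$, both series are majorized by
$\pb/4$ times \eqref{eq:bes}, which gives the Kernel bounds. By
\eqref{eq:inter}, $w=\T\varphi$ solves $w''=z^2w$, $w(0)=0$, $w'(0)=1$. This is
\eqref{eq:trans}.

For general $p$, take smooth $p_j\to p$ in $\mathcal{L}^1$ with $|p_j|\leq\pb$.
Each term of the two series converges uniformly, under a common summable
majorant. The solutions of \eqref{eq:phi} also converge uniformly, so all
identities pass to the limit. Finally,
$1+\frac12\pb e^{\sqrt{\pb}}\leq e^{2\sqrt{\pb}}$.
\end{proof}

\subsection{Quasi-Derivatives and Technical Results}
The functions $\varphi$ have in general only two derivatives, and higher ones
are replaced as in \cite{Po}. Let $\chi''=q\chi$, $\chi(0)=1$, $\chi'(0)=0$.
Then $\chi\geq1$, and $b=\chi'/\chi\geq0$ satisfies $b'=q-b^2$, $b(0)=0$. Hence
$0\leq b\leq\kappa$. Define
\[
v^{[0]}=v,\qquad v^{[j+1]}=(v^{[j]})'-(-1)^jb\,v^{[j]},
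\]
so that $v^{[2]}=v''-qv$. A function is called \emph{regular} on an interval if
all its quasi-derivatives $v^{[j]}$ exist and are continuous there. For
instance $\varphi$ is regular, with
\begin{equation}
\label{eq:qphi}
\varphi^{[2j]}=(s-\lb)^j\varphi,\qquad
\varphi^{[2j+1]}=(s-\lb)^j(\varphi'-b\varphi).
\end{equation}
If $v$ is regular and $v^{[j]}(a)=0$, then
\begin{equation}
\label{eq:voc}
v^{[j]}(y)=\int_a^y\exp\Big((-1)^j\int_x^yb\Big)v^{[j+1]}(x)\,dx .
\end{equation}
For real $v$ this gives the \emph{Rolle property}: $v^{[j+1]}$ vanishes
somewhere strictly between any two zeros of $v^{[j]}$.

\begin{lemma}
\label{le:zeros}
Let $v$ be real and regular on a compact interval $J\subset\Omega$ of length at
most $\ell$, and let $y_1,\ldots,y_n\in J$ be distinct zeros of $v$, $n\geq0$.
If $|v^{[j]}|\leq Mj!(4\ell)^{-j}$ on $J$ for $0\leq j\leq n$, then
\[
|v(y)|^4\leq\big(Me^{\kappa\ell}\big)^4\prod_{i=1}^n\frac{|y-y_i|}{4\ell},
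\qquad\forall\ y\in J .
\]
\end{lemma}

\begin{proof}
Assume $v(y)\neq0$, and label the given zeros to the right of $y$ as
$y_1<\cdots<y_r$. The Rolle property gives, for $j<r$, zeros
$y_{j,1}<\cdots<y_{j,r-j}$ of $v^{[j]}$ with $y_{0,i}=y_i$ and
$y_{j-1,i}<y_{j,i}<y_{j-1,i+1}$. The points $a_j=y_{j,1}$ increase with $j$ and
satisfy $a_j\leq y_{j+1}$. Apply \eqref{eq:voc} with $a=a_j$ for
$j=0,\ldots,r-1$. The integration variables are ordered,
$y<x_1<\cdots<x_r$, and $x_j\leq y_j$. Because of this ordering, the product of
all the exponential factors is at most $e^{\kappa\ell}$. On the region of
integration $1\leq\prod_j\big((y_j-y)/(x_j-y)\big)^{1/2}$, so its volume is at
most
\[
\prod_{j=1}^r(y_j-y)^{1/2}\;\frac1{r!}\Big(\int_0^\ell\frac{dx}{\sqrt x}\Big)^r
=\frac1{r!}\prod_{j=1}^r\big(4\ell(y_j-y)\big)^{1/2}.
\]
Consequently
\[
|v(y)|\leq Me^{\kappa\ell}\prod_{j=1}^r\Big(\frac{|y-y_j|}{4\ell}\Big)^{1/2},
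\]
which also holds for $r=0$. The same bound is valid for the zeros to the left of
$y$. Multiplying the two bounds and squaring proves the lemma.
\end{proof}

\section{Parabolic PDE and the Degree of the Volterra Gain}
\label{sec:vol}

\subsection{Problem Setting}
Consider the closed-loop system
\begin{equation}
\label{eq:plant}
u_t=u_{xx}+\lambda(x)u,\qquad u(0,t)=0,\qquad
u(1,t)=\int_0^1k(y)u(y,t)dy,
\end{equation}
with a real $\lambda\in\mathcal{L}^\infty(\Omega)$ and a real polynomial gain
$k$. A constant diffusivity $\epsilon>0$ is covered by dividing $\lambda$ and
all rates by $\epsilon$. Let $\A_ku=u''+\lambda u$ on
$\{u\in\mathcal{H}^2:u(0)=0,\ u(1)=\langle k,u\rangle\}$, and let
\[
D_k(s)=\varphi(1,s)-\langle k,\varphi(\cdot,s)\rangle .
\]

\begin{lemma}
\label{le:gen}
The operator $\A_k$ generates an analytic semigroup on $\mathcal{L}^2(\Omega)$,
and its spectrum is the zero set of $D_k$. The decay rate
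$\alpha(k):=-\lim_{t\to\infty}t^{-1}\log\|e^{t\A_k}\|$ equals
$-\sup\{\re s:D_k(s)=0\}$.
\end{lemma}

\begin{proof}
Choose $a\in\R$ so that $g=y-a\,y(1-y)k$ satisfies $\langle k,g\rangle=0$. The
map $u\mapsto u-g\langle k,u\rangle$ has inverse $v\mapsto v+g\langle k,v\rangle$
and sends the domain of $\A_k$ onto $\mathcal{H}^2\cap\mathcal{H}_0^1$. It
conjugates $\A_k$ to $v\mapsto v''-g\langle k,v''\rangle$ plus a bounded
operator. Since $\langle k,v''\rangle=[kv']_0^1-\langle k',v'\rangle$, this is a
perturbation of the Dirichlet Laplacian with relative bound zero. It therefore
has compact resolvent and generates an analytic semigroup, for which the growth
bound and the spectral bound coincide \cite[III.2.10, IV.3.12]{EN}. An
eigenfunction for $s$ is a multiple of $\varphi(\cdot,s)$, and this function
belongs to the domain if and only if $D_k(s)=0$.
\end{proof}

Choose a design parameter $m$ and set
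\begin{equation}
\label{eq:m}
m\geq\max\{1,\kappa\},\qquad \alpha=m^2-\lb,\qquad c=2m^2-\lb .
\end{equation}
Here $\alpha$ is the rate to be certified, and the target system is
$w_t=w_{xx}-cw$ with homogeneous Dirichlet conditions. Note that
$m^2\leq p=\lambda+c\leq2m^2$. By Lemma~\ref{le:ker}, the exact gain
$k^\star=K(1,\cdot)$ satisfies
\begin{equation}
\label{eq:kstar}
|k^\star(y)|\leq m^2y\,e^{2m\sqrt{1-y}}\leq e^{3m}.
\end{equation}
For $\re z>0$ define the \emph{weak residual} $\rho_k$ by
\begin{equation}
\label{eq:rho}
\psi(y,z)=\frac{z\,\varphi(y,z^2-c)}{\sinh z},\qquad
\rho_k(z)=\psi(1,z)-\langle k,\psi(\cdot,z)\rangle-1 .
\end{equation}
It is affine in $k$ and is computed from the initial value problem
\eqref{eq:phi} alone. By its definition and by \eqref{eq:trans} at $x=1$,
\begin{equation}
\label{eq:rho2}
1+\rho_k(z)=\frac{z\,D_k(z^2-c)}{\sinh z},\qquad
\rho_k(z)=\langle k^\star-k,\psi(\cdot,z)\rangle .
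\end{equation}
If $k=N(1,\cdot)$ is the trace of an approximate Kernel, then \eqref{eq:inter}
with $u=\varphi(\cdot,z^2-c)$ gives
\[
\rho_k(z)=-\int_0^1\frac{\sinh(z(1-x))}{\sinh z}
\big(\delta_1\varphi+\V_{\delta_2}[\varphi]\big)(x)\,dx .
\]
Thus $\rho_k$ is an average of the residuals \eqref{eq:res}, in which
cancellation is allowed.

Under $s=z^2-c$, the half-plane $\re s\geq-\alpha$ corresponds to
$G=\{\re z>0,\ \re z^2\geq m^2\}$. Its boundary $\Gamma$ is parametrized by
\[
z(\tau)=m(\cosh\tau+\mathrm{i}\sinh\tau)=\sqrt2\,m\cosh(\tau+\mathrm{i}\pi/4),
\qquad\tau\in\R .
\]
On $G$ one has $\re z\geq\max\{m,|z|/\sqrt2\}$.

\begin{lemma}
\label{le:psi}
If $\re z\geq m/\sqrt2$, then $|\psi(y,z)|$ and $|\psi_y(y,z)|/|z|$ are at most
$3e^{-(1-y)\re z}$. In particular $\|\psi(\cdot,z)\|\leq3(2\re z)^{-1/2}$.
\end{lemma}

\begin{proof}
Let $E=|z|^2|\varphi|^2+|\varphi'|^2$. Since $\varphi''=(z^2-p)\varphi$,
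\[
E'=2\re\big((2z\re z-p)\varphi\overline{\varphi'}\big).
\]
The inequalities $0\leq p\leq2m^2\leq4(\re z)^2$ imply
$|2z\re z-p|\leq2|z|\re z$. Hence $E'\leq2(\re z)E$ and $E(y)\leq e^{2y\re z}$.
It remains to use $|\sinh z|\geq\sinh(\re z)\geq e^{\re z}/3$.
\end{proof}

\subsection{Gain Design as a Convex Optimization Problem}

\begin{proposition}
\label{pr:margin}
If $\overline{\rho}=\sup_\Gamma|\rho_k|<1$, then
\[
\|e^{t\A_k}\|\leq e^{6m}\Big(1+\frac{C\|k-k^\star\|}{1-\overline{\rho}}\Big)
e^{-\alpha t},\qquad\forall\ t\geq0 .
\]
\end{proposition}

\begin{proof}
By \eqref{eq:rho2} and Lemma~\ref{le:psi}, $\rho_k$ tends to zero at infinity in
$G$. The maximum principle gives $|\rho_k|\leq\overline{\rho}$ on $G$, so $D_k$
has no zero in $\re s\geq-\alpha$. Since the semigroup is analytic,
Lemma~\ref{le:gen} yields $\alpha(k)>\alpha$.

Let $\partial^2$ be the Dirichlet Laplacian and, for $z\in\Gamma$ and $s=z^2-c$,
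let $u^\star=\T^{-1}(z^2-\partial^2)^{-1}\T f$. Then $u^\star\in\mathcal{H}^2$
and
\[
su^\star-(u^\star)''-\lambda u^\star=f,\qquad u^\star(0)=0,\qquad
u^\star(1)=\langle k^\star,u^\star\rangle .
\]
Indeed, this follows from \eqref{eq:trans} when $f=\T^{-1}[\sin(n\pi\,\cdot)]$,
and by density for all $f\in\mathcal{L}^2$. Correcting the boundary condition at
$x=1$ gives
\[
(s-\A_k)^{-1}f-u^\star
=\frac{\langle k-k^\star,u^\star\rangle}{1+\rho_k(z)}\,\psi(\cdot,z).
\]
Now $\|\T\|\|\T^{-1}\|\leq e^{6m}$, $\|(z^2-\partial^2)^{-1}\|\leq|z|^{-2}$ and
$\|\psi\|\leq3|z|^{-1/2}$. For $s=-\alpha+\mathrm{i}\omega$, the right-hand side
therefore has norm at most
\[
\frac{3e^{6m}\|k-k^\star\|}{1-\overline{\rho}}\,(1+\omega^2)^{-5/8}\|f\|,
\]
which is integrable in $\omega$. The left-hand side is the Fourier transform of
the continuous integrable function
$e^{\alpha t}\big(e^{t\A_k}-\T^{-1}e^{t(\partial^2-c)}\T\big)f$, extended by
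zero to $t<0$. Fourier inversion and $c>\alpha$ give the estimate.
\end{proof}

Only finitely many points of $\Gamma$ have to be examined. For an integer
$d\geq1$ let
\[
\tau_{j,l}=\frac18\Big(2j-1+\cos\frac{(2l-1)\pi}{4d}\Big),\qquad
j=1,\ldots,12d,\quad l=1,\ldots,2d,
\]
and consider the second-order cone problem
\begin{equation}
\label{eq:socp}
\mathbf{P}_d:\left\{
\begin{array}{rl}
\underset{\gamma\in\R,\ k\in\R_d^0}{\text{minimize:}}&\gamma\\[2mm]
\text{subject to:}&|\rho_k(z(\tau_{j,l}))|\leq\gamma,\quad\forall\ j,l,\\[1mm]
&\|k\|\leq e^d .
\end{array}\right.
\end{equation}
It has $d+1$ unknowns and $24d^2+1$ constraints. Its optimal value $\gamma_d$
will be estimated by duality. The required fact is that a superposition of the
functions $\psi$ which is almost orthogonal to $\R_d^0$ is very small wherever
$k^\star$ can be large. Let $\Pi_d$ be the orthogonal projection onto $\R_d^0$.

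\begin{lemma}
\label{le:orth}
Let $\nu$ be a complex Borel measure on $\Gamma$ of total variation at most one,
and let $v(y)=\re\int_\Gamma\psi(y,z)d\nu(z)$. If $d\geq12000\,m$ and
$\|\Pi_dv\|\leq e^{-d/2}$, then
\[
\int_0^1y\,e^{2m\sqrt{1-y}}|v(y)|\,dy\leq\frac C{d^2}.
\]
\end{lemma}

\begin{proof}
In this proof $t=1-y$. Lemma~\ref{le:psi} gives $|v|\leq3$. On $\Gamma$ one has
$|s-\lb|=|z^2-2m^2|=|z|^2$ and $b\leq\kappa\leq|z|$. By \eqref{eq:qphi} and
Lemma~\ref{le:psi}, $v$ is regular on $[0,1)$ and
\begin{equation}
\label{eq:vder}
|v^{[j]}(y)|\leq6\sup_{r>0}r^je^{-tr/\sqrt2}\leq6\,j!\,(\sqrt2/t)^j .
\end{equation}
For $0<\theta\leq1$ define
\[
J_\theta=\{y\in\Omega:|t-\theta|\leq\theta/16\},\qquad
J'_\theta=\{y\in\Omega:|t-\theta|\leq\theta/410\},\qquad
n=\lfloor d\sqrt\theta/410\rfloor .
\]
By \eqref{eq:vder}, Lemma~\ref{le:zeros} applies on $J_\theta$ with
$\ell=\theta/8$ and $M=6$. The first three steps prove that
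\begin{equation}
\label{eq:local}
\int_{J'_\theta}y|v|^5dy\leq C\theta\,e^{m\theta/2}\,3^{-n}.
\end{equation}
This is clear if $n\leq1$, so assume $n\geq2$.

\emph{Step 1: zeros.} If $v$ has at least $n-1$ zeros in $J_\theta$, then
Lemma~\ref{le:zeros} gives $|v|^4\leq6^4e^{m\theta/2}4^{1-n}$ there, and
\eqref{eq:local} follows. Otherwise let $Z(y)=\prod_i(y-y_i)/(4\ell)$, where
$y_i$ runs over the interior points of $J_\theta$ at which $v$ changes sign.
Then $\deg Z\leq n-2$, the product $vZ$ does not change sign on $J_\theta$, and
\begin{equation}
\label{eq:Z}
|v|^4\leq6^4e^{m\theta/2}|Z|,\qquad|Z|\leq1\qquad\text{on }J_\theta .
\end{equation}
With $\mu=\max\{1,t/\theta\}$, one also has $|Z|\leq(3\mu)^{n-2}$ on $\Omega$.

\emph{Step 2: a localizing polynomial.} Choose an odd integer $h$ with
$408\leq h\sqrt\theta\leq410$. The function $X(x)=\sin(h\arcsin x)/(hx)$ is an
even polynomial of degree $h-1$. It satisfies $|X(x)|\leq\min\{1,1/(h|x|)\}$ on
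$[-1,1]$, and $X(x)\geq\sin1$ for $|x|\leq1/(2h)$. Put
\[
W=2X\Big(\frac{\sqrt t-\sqrt\theta}2\Big)^2+2X\Big(\frac{\sqrt t+\sqrt\theta}2\Big)^2 .
\]
Being even in $\sqrt t$, $W$ is a polynomial in $y$ of degree at most $h-1$, and
$0\leq W\leq4$ on $\Omega$. On $J'_\theta$ one has
$|\sqrt t-\sqrt\theta|\leq1/h$, so that $W\geq1$. On $\Omega\setminus J_\theta$
one has $|t-\theta|\geq\mu\theta/17$, hence
$|\sqrt t-\sqrt\theta|\geq\sqrt{\mu\theta}/34$ and
\[
W\leq\frac{16\cdot34^2}{h^2\theta\mu}\leq\frac1{9\mu}.
\]

\emph{Step 3: orthogonality.} The polynomial $R=yZW^n$ has degree at most
$nh\leq d$, so $R\in\R_d^0$. It satisfies $|R|\leq3^{-n-2}\mu^{-2}$ on
$\Omega\setminus J_\theta$ and $|R|\leq4^n$ on $\Omega$. Since $vR$ does not
change sign on $J_\theta$ and $\int_0^1\mu^{-2}dy\leq2\theta$,
\[
\int_{J_\theta}|vR|\leq|\langle v,R\rangle|+\int_{\Omega\setminus J_\theta}|vR|
\leq e^{-d/2}4^n+\theta3^{-n}\leq2\theta3^{-n}.
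\]
The last inequality uses $e^{-d/2}12^n\leq e^{-d/4}\leq32/d^2\leq\theta$, which
holds because $2\leq n\leq d\sqrt\theta/410$. On $J'_\theta$, \eqref{eq:Z} and
$W\geq1$ give $y|v|^5\leq6^4e^{m\theta/2}|vR|$. This proves \eqref{eq:local}.

\emph{Step 4: integration over the scales.} By H\"older's inequality,
\eqref{eq:local} and $(\log3)/2050>1/2000$,
\[
\frac1\theta\int_{J'_\theta}y\,e^{2m\sqrt t}|v|\,dy
\leq Ce^{(3m-d/2000)\sqrt\theta}\leq Ce^{-d\sqrt\theta/4000}.
\]
Each $y\in[0,1)$ belongs to $J'_\theta$ for all $\theta\in[410t/411,t]$.
Integrating over $\theta\in(0,1]$ therefore yields
\[
\log\frac{411}{410}\int_0^1y\,e^{2m\sqrt t}|v|\,dy
\leq C\int_0^\infty e^{-d\sqrt\theta/4000}d\theta\leq\frac C{d^2}.\qedhere
\]
\end{proof}

\begin{theorem}
\label{th:main}
There are absolute constants $C$ and $C_0\geq16$ with the following properties.
Let $\lambda\in\mathcal{L}^\infty(\Omega)$ be real and let $m,\alpha,c$ satisfy
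\eqref{eq:m}.
\begin{enumerate}
\item[(a)] If $d\geq16m$ and $(\gamma,k)$ is feasible for $\mathbf{P}_d$ with
$\gamma\leq1/2$, then the solutions of \eqref{eq:plant} satisfy
\[
\|u(\cdot,t)\|\leq Ce^{2d}e^{-\alpha t}\|u(\cdot,0)\|,\qquad\forall\ t\geq0 .
\]
\item[(b)] If $d\geq C_0m$, then $\gamma_d\leq\frac12(C_0m/d)^2$. In particular,
every minimizer of $\mathbf{P}_d$ satisfies the estimate in (a).
\end{enumerate}
\end{theorem}

\begin{proof}
(a) By \eqref{eq:kstar}, $\|k-k^\star\|\leq2e^d$. In the strip
$|\im\tau|\leq\pi/12$ one has $\re z(\tau)\geq m\cosh(\re\tau)/\sqrt2$. By
\eqref{eq:rho2} and Lemma~\ref{le:psi}, $f(\tau)=\rho_k(z(\tau))$ is analytic in
this strip and
\begin{equation}
\label{eq:strip}
|f(\tau)|\leq8e^{d-|\re\tau|/2}.
\end{equation}

Two classical facts on $[-1,1]$ are used. First, a function analytic and bounded
by $M$ inside the ellipse with foci $\pm1$ and sum of semi-axes $4$ is uniformly
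within $\frac23M4^{-d}$ of a polynomial of degree at most $d$
\cite[Thm.~8.2]{Tr}. Second, the maximum modulus of a polynomial of degree at
most $d$ is at most $\sqrt2$ times its largest modulus at the $2d$ points
$\cos\frac{(2l-1)\pi}{4d}$ \cite{EZ}. The latter extends to complex polynomials
by taking real parts of unimodular multiples.

On each interval $[(j-1)/4,j/4]$ the rescaled ellipse has minor semi-axis
$15/64<\pi/12$. Thus $f$ is within $\frac{16}3(e/4)^d<1/80$ of a polynomial of
degree at most $d$ on that interval, and
\[
|f(\tau)|\leq\sqrt2\Big(\frac12+\frac1{80}\Big)+\frac1{80}<\frac34,
\qquad0\leq\tau\leq3d .
\]
For $\tau\geq3d$ the bound $|f|\leq3/4$ follows from \eqref{eq:strip}, and for
$\tau<0$ from $f(-\tau)=\overline{f(\tau)}$. Proposition~\ref{pr:margin}, with
$6m\leq d$, gives the estimate.

(b) Let $d\geq12000m$, and let $\widetilde\gamma_d\geq\gamma_d$ be the minimum
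of $\sup_\Gamma|\rho_k|$ over $k\in\R_d^0$ with $\|k\|\leq e^d$. These functions
$\rho_k$ form a compact convex subset of the space of continuous complex
functions on $\Gamma$ vanishing at infinity. The real-linear functionals of norm
at most one on this space are $f\mapsto\re\int f\,d\nu$, with $\nu$ as in
Lemma~\ref{le:orth}. The Hahn--Banach theorem and \eqref{eq:rho2} give
\[
\widetilde\gamma_d=\sup_\nu\min_k\,\langle k^\star-k,v\rangle
=\sup_\nu\big(\langle k^\star,v\rangle-e^d\|\Pi_dv\|\big).
\]
If $\|\Pi_dv\|>e^{-d/2}$, the last bracket is at most $3e^{3m}-e^{d/2}<0$.
Otherwise it is at most $Cm^2/d^2$, by \eqref{eq:kstar} and
Lemma~\ref{le:orth}. With this constant $C$, take
$C_0=\max\{12000,\sqrt{2C}\}$.
\end{proof}

Since $\kappa^2\leq2\|\lambda\|_\infty$, a prescribed rate $\alpha_0\geq0$ is
obtained with $m^2=1+\alpha_0+2\|\lambda\|_\infty$. For $d=\lceil C_0m\rceil$,
the norm of the gain and the overshoot are at most $e^{Cm}$. These bounds have
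the same form as those known for the exact Kernel \cite{CN}.

\subsection{Optimality of the Degree}
In this subsection $k\in\R_d$ is arbitrary; neither $k(0)=0$ nor a bound on
$\|k\|$ is imposed. Write
\begin{equation}
\label{eq:taylor}
\varphi(y,\lb+\sigma)=\sum_{j\geq0}\frac{u_j(y)\,\sigma^j}{(2j+1)!},\qquad
D_k(\lb+\sigma)=\sum_{j\geq0}\frac{\mu_j\,\sigma^j}{(2j+1)!},\qquad
\mu_j=u_j(1)-\langle k,u_j\rangle .
\end{equation}
By \eqref{eq:phi}, $u_0^{[1]}(y)=\exp(-\int_0^yb)$, $u_0^{[2]}=0$, and
$u_j^{[2]}=2j(2j+1)u_{j-1}$ for $j\geq1$. Also $u_j^{[i]}(0)=0$ for $i\leq2j$.
Downward induction on $i$ in \eqref{eq:voc}, with $a=0$, gives
\begin{equation}
\label{eq:uj}
e^{-\kappa y}y^{2j+1-i}\leq\frac{(2j+1-i)!}{(2j+1)!}\,u_j^{[i]}(y)
\leq e^{\kappa y}y^{2j+1-i},\qquad0\leq i\leq2j+1 .
\end{equation}
In particular $u_j$ is positive on $(0,1]$, and it is nondecreasing because
$u_j'=bu_j+u_j^{[1]}$. The next lemma shows that the generalized moments $\mu_j$
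of a polynomial gain cannot all be small.

\begin{lemma}
\label{le:mom}
Let $k\in\R_d$ and $r=d+1+\lceil\kappa\rceil$. Then
$\max_{r\leq j\leq2r}|\mu_j|\geq C^{-r}(1+\|k\|_\infty)$.
\end{lemma}

\begin{proof}
If $\|k\|_\infty\leq1/2$, then $\mu_r\geq u_r(1)/2\geq e^{-\kappa}/2$, which
suffices. Assume $\|k\|_\infty>1/2$. Let $\zeta_1,\ldots,\zeta_{n-1}$ be the
complex roots of $k$, with multiplicity, so that $1\leq n\leq r$. Let $y_i$ be
the point of $\Omega$ nearest to $\zeta_i$, and put $y_n=1$. Real roots in
$(0,1)$ and conjugate pairs contribute nonnegative factors to
$k(y)\prod_{i\leq n}(y-y_i)$, and the other factors have constant sign. Hence
this product does not change sign on $\Omega$. For $x,y\in\Omega$ and $i<n$,
\[
|x-\zeta_i||y-y_i|\leq(1+|y-\zeta_i|)\min\{1,|y-\zeta_i|\}\leq2|y-\zeta_i|,
\]
and therefore
\begin{equation}
\label{eq:klow}
|k(y)|\geq2^{-r}\|k\|_\infty\prod_{i=1}^n|y-y_i| .
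\end{equation}

\emph{Step 1: a Chebyshev system.} Let $\mathcal U$ be the span of
$u_r,\ldots,u_{r+n}$. A nontrivial combination of these functions has at most
$n$ zeros in $(0,1]$. To see this, let $v$ be any combination of the $u_j$ with
at least $l$ zeros in $(0,1]$. Since $v(0)=0$, the Rolle property gives $l$
zeros of $v^{[1]}$ and $l-1$ zeros of $v^{[2]}$ in $(0,1]$. If $u_0$ does not
occur in $v$, then $v^{[1]}(0)=0$ and $v^{[2]}$ has $l$ such zeros. The map
$v\mapsto v^{[2]}$ lowers all indices by one. Starting in $\mathcal U$, its
first $r$ applications lose no zero. At most $n$ further applications lead to a
nonzero multiple of $u_0$, which has no zero in $(0,1]$. This proves the claim.
In particular, interpolation by $\mathcal U$ at $n+1$ points of $(0,1]$ is
always possible.

\emph{Step 2: a test function.} Given distinct $x_1,\ldots,x_n\in(0,1)$, choose
$v=\sum_ja_ju_j\in\mathcal U$ vanishing at these points, with $\sum_j|a_j|=1$.
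It changes sign at each $x_i$. Otherwise, adding a small multiple, of suitable
sign, of an element of $\mathcal U$ equal to one at $x_i$ and zero at the other
points would produce $n+1$ zeros. By \eqref{eq:uj},
$|v^{[i]}|\leq e^\kappa2^{4r+1}i!$ for $i\leq n$. Lemma~\ref{le:zeros} thus
applies on $\Omega$ with $\ell=1$ and $M=e^\kappa2^{6r+1}$. After replacing $v$
by $-v$ if necessary,
\begin{equation}
\label{eq:test}
v(y)\prod_{i=1}^n(y-x_i)\geq0,\qquad|v(y)|^4\leq C^r\prod_{i=1}^n|y-x_i|,
\qquad\forall\ y\in\Omega .
\end{equation}
Let $x_i\to y_i$ and extract a convergent subsequence of the coefficients. The
limit is a function $v\in\mathcal U$ with $\sum_j|a_j|=1$ which satisfies
\eqref{eq:test} with $x_i=y_i$. In particular $v(1)=0$, and $kv$ does not change
sign.

\emph{Step 3: size of the test function.} Take $c=-\lb$ and $\pb=\kappa^2$ in
Lemma~\ref{le:ker}. By \eqref{eq:trans}, $\T u_j=y^{2j+1}$, so
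$\T v=\sum_ja_jy^{2j+1}$ has degree at most $4r+1$. The moduli of the monomial
coefficients of the $i$-th orthonormal Legendre polynomial on $\Omega$ sum to
$\sqrt{2i+1}\sum_l\binom il\binom{i+l}l\leq\sqrt{2i+1}\,8^i$. Expanding $\T v$
in this basis gives $1=\sum_j|a_j|\leq C^r\|\T v\|$. Since
$\|\T\|\leq e^{2\kappa}$, it follows that $\|v\|\geq C^{-r}$. Finally, by
\eqref{eq:klow} and \eqref{eq:test},
\[
\max_{r\leq j\leq2r}|\mu_j|\geq|v(1)-\langle k,v\rangle|=\int_0^1|k||v|
\geq C^{-r}\|k\|_\infty\int_0^1|v|^5\geq C^{-r}\|k\|_\infty\|v\|^5 .
\]
As $3\|k\|_\infty\geq1+\|k\|_\infty$, the lemma follows.
\end{proof}

\begin{theorem}
\label{th:lower}
For every real $\lambda\in\mathcal{L}^\infty(\Omega)$ and every $k\in\R_d$, the
operator $\A_k$ has an eigenvalue $s$ with $|s-\lb|\leq C(d+1+\kappa)^2$. Hence
$\alpha(k)+\lb\leq C(d+1+\kappa)^2$.
\end{theorem}

\begin{proof}
Let $r$ be as in Lemma~\ref{le:mom} and put
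$F(\sigma)=D_k(\lb+\sigma)/(1+\|k\|_\infty)$. By \eqref{eq:taylor} and
\eqref{eq:uj}, $|F(\sigma)|\leq e^{\kappa+\sqrt{|\sigma|}}$. Suppose that $F$
has no zero in the disc $|\sigma|<a^2$, with $a\geq200r$. Then $2a-\log|F|$ is
harmonic and nonnegative in this disc, and is at least $2a-\kappa$ at its
centre. Harnack's inequality gives
\[
2a-\log|F(\sigma)|\geq(2a-\kappa)\frac{a^2-|\sigma|}{a^2+|\sigma|}
\geq2a-\kappa-\frac{4|\sigma|}a .
\]
Thus $|F(\sigma)|\leq e^{\kappa+4|\sigma|/a}$. For $r\leq j\leq2r$, Cauchy's
estimate on the circle $|\sigma|=ja/4$, together with $(2j+1)!\leq(3j)^{2j}$,
yields
\[
\frac{|\mu_j|}{1+\|k\|_\infty}\leq e^\kappa\Big(\frac{36ej}a\Big)^j
\leq\Big(\frac{200er}a\Big)^r .
\]
By Lemma~\ref{le:mom}, $a\leq Cr$. Every larger disc therefore contains a zero
of $F$, and Lemma~\ref{le:gen} completes the proof.
\end{proof}

\begin{corollary}
\label{cor:law}
(a) For every real $\lambda\in\mathcal{L}^\infty(\Omega)$ and every
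$d\geq C_0\max\{1,\kappa\}$,
\[
C_0^{-2}d^2\ \leq\ \lb+\sup_{k\in\R_d}\alpha(k)\ \leq\ Cd^2 .
\]
(b) For $\Lambda,\alpha_0\geq0$, let $d^\star$ be the least $d$ such that every
real $\lambda$ with $\|\lambda\|_\infty\leq\Lambda$ admits some $k\in\R_d$ with
$\alpha(k)\geq\alpha_0$. Then
\[
C^{-1}\sqrt{\Lambda+\alpha_0}-1\ \leq\ d^\star\ \leq\ C\big(1+\sqrt{\Lambda+\alpha_0}\big).
\]
\end{corollary}

\begin{proof}
For (a), apply Theorem~\ref{th:main} with $m=d/C_0$, and
Theorem~\ref{th:lower}. For (b), apply Theorem~\ref{th:main} with
$m^2=1+\alpha_0+2\Lambda$, and Theorem~\ref{th:lower} with
$\lambda\equiv\Lambda$.
\end{proof}

\section{Hyperbolic PIDE and the Margin of the Fredholm Operator}
\label{sec:fred}

\subsection{Problem Setting}
Let $f$, $h_1$, $h_2$ be real and continuous on $\Omega$, $\Omega_L$,
$\Omega_U$, respectively. For real Kernels $P\in\mathcal{C}^1(\Omega_L)$ and
$Q\in\mathcal{C}^1(\Omega_U)$, consider the Partial Integro-Differential
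Equation (PIDE) of \cite{BK,AAP} in closed loop:
\begin{equation}
\label{eq:pide}
u_t=u_x+f(x)u(0,t)+\F_{h_1,h_2}[u],\qquad u(1,t)=\int_0^1P(1,y)u(y,t)dy .
\end{equation}
In this section $\T=\I-\F_{P,Q}$. As in \cite{AAP}, the boundary conditions of
the Kernel equations are imposed exactly:
\begin{equation}
\label{eq:fbc}
P(x,0)+\T[f](x)=0,\qquad Q(x,1)=0 .
\end{equation}
For $u\in\mathcal{H}^1$, integration by parts then gives
\begin{equation}
\label{eq:finter}
\T\big[u'+fu(0)+\F_{h_1,h_2}u\big]=(\T u)'+\D u,\qquad
\D=\F_{P_x+P_y,\,Q_x+Q_y}+\T\,\F_{h_1,h_2}.
\end{equation}
The Kernels of $\D$ on $\Omega_L$ and $\Omega_U$ are the residual functions. Let
$\Delta_1,\Delta_2$ be the integrals of their squares. If $\T$ is invertible,
let $\sigma_1,\sigma_2$ be the same quantities for $\T^{-1}-\I$. The stability
condition of \cite[Prop.~5]{AAP} is
\begin{equation}
\label{eq:old}
\big(\sqrt{\Delta_1}+\sqrt{\Delta_2}\big)\big(1+\sqrt{\sigma_1}+\sqrt{\sigma_2}\big)
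\leq e^{-1}.
\end{equation}

\subsection{Stability via an Approximate Inverse Transformation}

\begin{theorem}
\label{th:fred}
Assume \eqref{eq:fbc}, and suppose that a bounded operator $\Sop$ on
$\mathcal{L}^2(\Omega)$ satisfies
\begin{equation}
\label{eq:new}
\|\D\Sop\|<\frac\pi2\big(1-\|\T\Sop-\I\|\big).
\end{equation}
Then $\T$ is invertible, and \eqref{eq:pide} is well posed and exponentially
stable in $\mathcal{L}^2(\Omega)$. The stability assertion becomes false if
equality is allowed in \eqref{eq:new}, or if $\pi/2$ is increased.
\end{theorem}

\begin{proof}
Since $\|\T\Sop-\I\|<1$, the operator $\T\Sop$ is invertible, so $\T$ is onto.
As $\F_{P,Q}$ is compact, $\T$ is invertible. Moreover
$\D\T^{-1}=\D\Sop(\T\Sop)^{-1}$ has norm $\beta<\pi/2$.

The operator $\F_{P,Q}$ maps $\mathcal{L}^2$ into $\mathcal{H}^1$. Hence $\T$
maps $\{u\in\mathcal{H}^1:u(1)=\langle P(1,\cdot),u\rangle\}$ onto
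$\{w\in\mathcal{H}^1:w(1)=0\}$. By \eqref{eq:finter}, the system \eqref{eq:pide}
is similar to
\[
w_t=w_x+\D\T^{-1}w,\qquad w(1,t)=0,
\]
which is well posed as a bounded perturbation of the transport equation.

Choose $\omega\in(\beta,\pi/2)$ and let
$g(x)=\tan(\omega x+\pi/4-\omega/2)$. This weight is smooth and positive on
$\Omega$, and $g'=\omega(1+g^2)$. Along classical solutions,
$V=\int_0^1gw^2dx$ satisfies
\begin{align*}
\dot V&=-g(0)w^2(0,t)-\omega\|w\|^2-\omega\|gw\|^2+2\langle gw,\D\T^{-1}w\rangle\\
&\leq-\big(\omega-\beta^2/\omega\big)\|w\|^2 .
\end{align*}
Since $V$ is equivalent to $\|w\|^2$, exponential stability follows by density.

For the last assertion take $f=0$, $P=Q=0$, $\Sop=\I$ and
$h_1=h_2=\pi\sin(\pi x/2)\cos(\pi y/2)$. Then $\T=\I$, and $\D$ has rank one and
norm $\pi/2$. The function $u=\cos(\pi x/2)$ is a nonzero equilibrium of
\eqref{eq:pide}.
\end{proof}

The left-hand side of \eqref{eq:old} is an upper bound for $\|\D\T^{-1}\|$.
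Taking $\Sop=\T^{-1}$ shows that $e^{-1}$ in \eqref{eq:old} can be replaced by
any number below $\pi/2$, a gain of a factor $e\pi/2\approx4.27$. In addition,
for given $P$ and $Q$, condition \eqref{eq:new} is convex in $\Sop$. One may
take $\Sop-\I$ with polynomial Kernels and bound both operator norms by
Hilbert--Schmidt norms. This gives a second-order cone test which accounts
rigorously for the error in the inverse transformation.

\section{Analytical Examples}
\label{sec:ex}

The parabolic test of \cite[Prop.~1]{AAP}, with unit diffusivity, includes the
requirement
\[
\overline{\delta_1}+\overline{\delta_2}\leq\frac{1-\theta}{m_{0,0}+(\sigma+1/2)/4},
\]
where $0\leq\theta\leq1$ and $m_{0,0},\sigma\geq0$ depend on the inverse Kernel.
Whatever these values are, it forces
$\overline{\delta_1}+\overline{\delta_2}\leq8$. In both examples the damping $c$
of the target system is constant.

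\subsection{Parabolic PDE with oscillating polynomial reactivity}
Let $\lambda(x)=30+10\,T_n(2x-1)$, where $T_n$ is the Chebyshev polynomial of
degree $n\geq1$. The open loop is unstable, since $\lambda\geq20>\pi^2$. If $N$
has degree at most $n$, then $\delta_1$ differs from $10\,T_n(2x-1)$ by a
polynomial of degree less than $n$. Equioscillation gives
$\overline{\delta_1}\geq10$. The test of \cite{AAP} therefore needs a degree
larger than $n$. Theorem~\ref{th:main} with $m=7$ certifies the rate $9$ at a
degree independent of $n$.

\subsection{Parabolic PDE with Lipschitz reactivity}

\begin{proposition}
\label{pr:kink}
Let $\lambda(x)=|x-1/2|$ and let $c$ be a sufficiently large constant. If a
polynomial $N$ of degree $d$ satisfies $N(x,0)=0$ and
$\overline{\delta_1}+\overline{\delta_2}\leq c/2$, then $d\geq e^{\sqrt c/5}$.
\end{proposition}

\begin{proof}
In \eqref{eq:gour} one has $\eta\leq1$ and $c\leq p\leq c+1/2$. Hence
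$c(\xi-\eta)/8\leq H_0\leq c(\xi-\eta)/2$, and $\mathbb{J}$ preserves
positivity. Comparing $H=\sum_n\mathbb{J}^nH_0$ with \eqref{eq:bes} shows that
$g=-N(1,\cdot)$ satisfies
\[
\frac{cy}4B\big(\sqrt{c(1-y^2)}\big)\leq g(y)
\leq cy\,B\big(\sqrt{(c+1/2)(1-y^2)}\big).
\]
In particular $d\geq1$. On $J=\{|y-1/2|\leq c^{-1/2}\}$, both arguments of $B$
are within an absolute constant of $\sqrt{3c}/2$. With $A=\min_Jg$, the
properties of $B$ give $g\leq CA$ on $J$ and $A\geq e^{0.85\sqrt c}$ for large
$c$.

Write $\delta_2(1,\cdot)=Y+\lambda g$, where
$Y=(N_{xx}-N_{yy}-cN)(1,\cdot)\in\R_d$. On $J$,
\[
|Y|\leq c/2+CAc^{-1/2}\leq CAc^{-1/2}.
\]
Markov's inequality, applied twice on $J$, gives $|Y''|\leq C_1d^4\sqrt c\,A$.
Take second central differences at $y=1/2$ with step
$h=(C_1d^4\sqrt c)^{-1}\leq c^{-1/2}$. The difference of $\lambda g$ is at least
$2hA$. Those of $Y$ and of $\delta_2(1,\cdot)$ have modulus at most $hA$ and
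$2c$, respectively. Hence $hA\leq2c$, that is,
$d^4\geq A/(2C_1c^{3/2})\geq e^{0.8\sqrt c}$ for large $c$.
\end{proof}

The exact Backstepping controller for this target has decay rate $c+\pi^2$.
Theorem~\ref{th:main}, with $m^2=c+\pi^2+1/2$, certifies the same rate at degree
$O(\sqrt c)$. Proposition~\ref{pr:kink} also shows that enlarging the margin of
\cite{AAP}, even to $c/2$, would not close this exponential gap.

\section{Conclusions}
\label{sec:con}

For the one-dimensional reaction-diffusion equation with Dirichlet actuation and
bounded reactivity, measuring the Backstepping residuals weakly leads to a
finite convex problem which succeeds at a degree of optimal order, whatever the
smoothness of the plant. For the hyperbolic PIDE, the optimal operator-norm
margin of the residual is $\pi/2$, and it can be verified with an approximate
inverse.

The constants in the degree bounds have not been optimized, and the proof gives
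a very large $C_0$. The certificate of Theorem~\ref{th:main}(a) is nevertheless
valid from $d\geq16m$ onwards. The data of $\mathbf{P}_d$ are assumed to be
evaluated exactly; their conditioning has not been studied, and no numerical
experiments are reported. The existence of the limit of
$d^{-2}\sup_{k\in\R_d}\alpha(k)$, and degree bounds for the hyperbolic problem,
are not addressed here.

\end{document}
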